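# The Complexity of Sequential Block Merging for Isotone Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential block merging (SBM) extends the pool adjacent violators algorithm from chains to arbitrary directed acyclic graphs. It converges and is fast in experiments, but it comes with no polynomial bound on its number of merges. We show that no such bound holds. Started from singleton blocks, SBM can need $2^{p/7}$ merges for weighted least squares on an oriented tree with $p$ vertices, and $2^{N/4}$ merges on the $N\times N$ grid, however ties are broken. These instances have exponentially spread weights, and this is necessary. If the curvatures of the separable losses lie within a factor $\kappa$ of one another, SBM stops after $O(\kappa p^4\log(\kappa p))$ merges on every graph, independently of the data. The dependence on $\kappa$ is optimal up to logarithmic factors. For least squares, these results also hold for the Goldfarb–Idnani method with the most-violated-constraint rule.

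## Introduction

Given a directed acyclic graph (DAG) $\mathcal G(\mathcal V,\mathcal E)$ with $p$ vertices, separable isotone optimization is the problem

$$\min_{\mathbf x}\ \sum_{i=1}^p f_i(x_i),\quad\text{s.t. } x_i\le x_j\ \ \forall (i,j)\in\mathcal E. \tag{1}$$

Its most common instance is weighted isotonic regression, in which

$$f_i(x)=\tfrac12 w_i(x-y_i)^2,\qquad w_i>0. \tag{2}$$

We call $y_i$ the *target* of vertex $i$.

On a chain, the pool adjacent violators algorithm (PAVA) solves (1) with at most $p-1$ merges (Ayer et al. 1955). Wang et al. (2022) carried this idea over to arbitrary DAGs. Their SBM algorithm merges the two blocks joined by the most violated edge, and splits the result if a multiplier becomes negative. They prove convergence and report large speedups on trees and 2d-grids.

A split undoes earlier merges, so the counting argument for PAVA no longer applies. We ask whether block merging remains efficient beyond chains, and find that the answer depends on the spread of the weights.

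Our contributions, all for exact arithmetic and a start from singleton blocks, are the following.

(1) For weighted least squares, SBM can take exponentially many merges on an oriented tree of maximum degree four (Theorem 2).

(2) The number of merges can also be exponential in the side length of the standard 2d-grid. On this instance it does not help to select the edge by pooling increase or by greatest improvement (Theorem 3).

(3) For losses with curvature ratio at most $\kappa$, SBM takes $O(\kappa p^4\log(\kappa p))$ merges on every DAG (Theorem 1). Conversely, it takes $\Omega(\kappa/\log^3\kappa)$ merges on a family of planar instances with $p=O(\log\kappa)$ (Theorem 3).

We first review earlier work. We then describe the algorithm, bound its convergence, and construct the worst-case instances. The proofs are in the Supplementary Material.

## Related Works

PAVA is a dual active set method (Best and Chakravarti 1990), and other active set methods share its linear complexity on chains (Han and Curtis 2015). Weighted least squares is solvable in strongly polynomial time on 2d-grids (Spouge, Wan, and Wilbur 2003) and on all DAGs (Hochbaum and Queyranne 2003). On trees, Chen, Li, and Su (2023) give a recursive active set method of complexity $O(p^3)$. Our lower bounds therefore concern the greedy choice of merges, not problem (1) itself.

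Exponential examples for pivoting methods go back to Klee and Minty (1972). They are known for network flows (Zadeh 1973; Disser and Skutella 2019), policy improvement (Melekopoglou and Condon 1994), and Wolfe's method (De Loera, Haddock, and Rademacher 2020). Bach et al. (2025) give rule-independent lower bounds for the active set method when a convex function is maximized.

Our grid instance borrows the nested shape of Zadeh's network and the delayed switches of policy-improvement counters. Making several rules follow the same trajectory is also the approach of Disser and Mosis (2023). Those constructions order their pivots through arc costs, rewards or probabilities. Isotonic constraints have none of these, so we order the merges with auxiliary vertices that reset themselves. To our knowledge, no superpolynomial lower bound was known for SBM, or for the method of Goldfarb and Idnani (1983) on isotonic regression.

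Fujishige, Kitahara, and Végh (2025) analyze a family of active set methods for nonnegative least squares, including that of Lawson and Hanson. Their bounds are strongly polynomial for network matrices. Theorem 1 follows the same plan of combining geometric convergence with a proximity argument, in the tradition of Orlin (1993) and Végh (2016). It adds non-quadratic losses and the optimal order in $\kappa$.

## Block-Merging Algorithms

### Algorithm Architecture and Outer Loop

**Assumption 1.** *Each $f_i$ is differentiable and strictly convex, and has a minimizer $y_i$.*

Let $F\subseteq\mathcal E$ be a forest, meaning that it has no undirected cycle. Its components are the *blocks*. The *fit* $\mathbf x$ of $F$ assigns to each block $B$ the minimizer of $\sum_{i\in B}f_i$.

Deleting an edge $e\in F$ divides its block into a tail side $A$ and a head side $A'$. The multiplier of $e$ is

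$$\lambda_e=-\sum_{i\in A}f_i'(x_i)=\sum_{i\in A'}f_i'(x_i). \tag{3}$$

We set $\lambda_e=0$ outside $F$. The *violation* of $e=(i,j)$ is $\delta_e=x_i-x_j$.

**Definition 1.** A forest is *admissible* if its multipliers are nonnegative.

**Algorithm 1: Sequential block merging (Wang et al. 2022).** Start with $F=\emptyset$. While some edge has $\delta_e>0$:

1. Select an edge $e$ of maximum violation. Let $T$ be the tree formed by $e$ and the edges of $F$ in the two blocks that $e$ joins.
2. Solve (1) on the vertices of $T$, with the edges of $T$ as constraints.
3. Put into $F$ the edges of $T$ with positive multiplier, and remove those that are slack. Tight edges with zero multiplier may be kept or removed.

We call one pass a *merge*. Each merge yields an admissible forest and strictly increases $\sum_i f_i(x_i)$, so the algorithm is finite. The increase is the *gain* of the merge.

### Inner Loop

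Wang et al. carry out step 2 by a recursive inner loop. We count merges, so only the output of that loop matters. It can be recognized as follows.

**Lemma 1.** *Suppose $e$ is selected at $F$, and let $F'\subseteq F\cup\{e\}$. If every edge of $F'$ has a positive multiplier in $F'$, and the fit of $F'$ strictly satisfies the other edges of $F\cup\{e\}$, then the merge produces $F'$.*

The next lemma transfers our least squares results to the method behind the `quadprog` package.

**Lemma 2.** *For the loss (2), the Goldfarb–Idnani method with the most-violated-constraint rule is an execution of Algorithm 1. It drops at most $p-2$ edges per merge.*

### Convergence Analysis

**Theorem 1.** *Under Assumption 1, suppose that*

$$0<\mu\le\frac{f_i'(s)-f_i'(t)}{s-t}\le L$$

*for all $i$ and all $s\ne t$ in $[\min_j y_j,\max_j y_j]$. Let $\kappa=L/\mu$. On every DAG with $p\ge2$, SBM stops after fewer than*

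$$p\left\lceil \tfrac12\kappa p^3\ln(9\kappa^3p^9)\right\rceil$$

*merges.*

For (2), we have $\kappa=\max_i w_i/\min_i w_i$. Unweighted isotonic regression therefore takes $O(p^4\log p)$ merges for arbitrary real data. If the weights are positive observation counts, the bound is polynomial in the sample size.

## Worst-Case Instances

Both constructions make SBM run a binary counter.

### Tree Constraints

Fix $n\ge1$ and put

$$\gamma=\frac1{1000n^2},\quad R=\frac{300}{\gamma},\quad \tau_k=1+(n-k)\gamma,\quad \alpha_k=0.7+\frac{k}{10n},\quad \beta_k=0.4-\frac{k}{10n}.$$

Each level $k=1,\dots,n$ has the seven vertices of Table 1, where $W_k=R^{4(n-k)}$.

**Table 1: Vertices of level $k$.**

| Vertex | Target | Weight |
|---|---|---|
| $u_k$ | $\tau_k$ | $R^3W_k$ |
| $d_k$ | $1-\tau_k$ | $R^2W_k$ |
| $c_k$ | $\tau_0$ | $RW_k$ |
| $g_k$ | $2$ | $W_k$ |
| $h_k$ | $-1$ | $W_k$ |
| $a_k$ | $0.1$ | $W_k(2-\alpha_k)/(\alpha_k-0.1)$ |
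| $b_k$ | $0.9$ | $W_k(1+\beta_k)/(0.9-\beta_k)$ |

The edges of level $k$ are

$$u_k\to g_k\to c_k\to h_k\to d_k,\qquad g_k\to a_k,\qquad b_k\to h_k,$$

together with $c_k\to c_{k-1}$ when $k\ge2$. They form a tree.

The blocks $\{g_k,a_k\}$ and $\{b_k,h_k\}$ have values $\alpha_k$ and $\beta_k$. These intermediate values reduce the violations next to $c_k$, so level $k$ waits until all deeper levels have finished. Then $c_k$ falls to the target of $d_k$ and rises to the target of $u_k$. This swing resets every deeper level.

**Theorem 2.** *On this oriented tree with $p=7n$ vertices and the loss (2), SBM performs at least $2^{p/7}$ merges, however ties are broken.*

### 2d-Grid Constraints

Here we consider three rules for selecting a violated edge under the loss (2). If $e$ joins blocks of total weights $W$ and $W'$, write $m_e=WW'/(W+W')$.

- **Maximum violation** maximizes $\delta_e$.
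- **Maximum pooling increase** maximizes $m_e\delta_e^2/2$, the increase in loss from pooling the two blocks without splitting.
- **Greatest improvement** maximizes the actual gain.

The vertex names below are independent of the previous subsection. There are two *anchors* $a_0,a_1$ and two *gates* $\ell_k,h_k$ at each level $k=0,\dots,n$. They are connected by internally disjoint directed paths, written $\leadsto$.

- Gate $\ell_0$ owns the *branch* $\ell_0\leadsto a_0$. Gate $h_0$ owns the branch $a_1\leadsto h_0$.
- For $k\ge1$, gate $\ell_k$ owns a *stem* $\ell_k\leadsto s_k$ and two branches $s_k\leadsto\ell_{k-1}$ and $s_k\leadsto h_{k-1}$.
- For $k\ge1$, gate $h_k$ owns two branches $\ell_{k-1}\leadsto t_k$ and $h_{k-1}\leadsto t_k$, and a stem $t_k\leadsto h_k$.

Every branch has an interior vertex. A branch together with its stem, if any, is a *link*. It joins a gate to one of its *parents*. The vertices on links other than gates and anchors are *connectors*, and $q$ is their number. We also allow additional vertices, called *fillers*, and additional edges that have a filler as an endpoint.

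Let $\eta=1/(200(n+1))$. Give $h_k$ rank $2k$ and $\ell_k$ rank $2k+1$, and put $\theta_r=0.3-10\eta r$. The data are as follows.

- The connectors of a gate of rank $r$ have targets in $[\theta_r-\eta,\theta_r]\subset[0.2,0.3]$, strictly increasing along each link. Their weights are $1$ at level $0$ and $2$ elsewhere.
- Fillers have target $1/2$ and weight $1$.
- For $k\ge1$, the gates $\ell_k,h_k$ have targets $1+\sigma_k,-\sigma_k$ and weight $\omega_k\ge2$, where
$$\omega_k(\sigma_k-\eta)\ \ge\ 1+2q+\sum_{j>k}\omega_j(\sigma_j+1+\eta). \tag{4}$$
If fillers are present, we also require $\sigma_k\le0.1$.
- Let $P=\sum_i w_i\max(|y_i|,|y_i-1|)$, summed over connectors and gates of positive level. The gates $\ell_0,h_0$ have targets $1,0$ and weight $H=\lceil P/\eta\rceil$.
- The anchors $a_0,a_1$ have targets $0,1$ and weight $2H/\eta$.

**Lemma 3.** *On every such instance, each of the three rules performs at least $2^{n+2}$ merges, however ties are broken.*

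**Theorem 3.** *The following hold for the loss (2), for each of the three rules and for every tie-breaking.*

*(a) For $N\ge9$, there is an instance on the $N\times N$ grid, with targets in $[-0.1,1.1]$ and integer weights at most $2^{O(N)}$, that takes at least $2^{N/4}$ merges.*

*(b) For $n\ge1$, there is an instance on a planar DAG of maximum degree three, with $p=8n+6$ and weight ratio $2^n\le\kappa=O(n^32^n)$, that takes at least $2^{n+2}=\Omega(\kappa/\log^3\kappa)$ merges. All but four of its weights are $1$ or $2$.*

By part (b), Theorem 1 cannot be improved to $\kappa^{1-\varepsilon}p^{O(1)}$ for any $\varepsilon>0$.

## Conclusions

For weighted least squares, greedy block merging takes a polynomial number of merges when the weight ratio is polynomially bounded. Without that restriction it can take exponentially many, already on oriented trees and, in the side length, on 2d-grids. These are worst-case statements, and they are consistent with the good performance reported by Wang et al. (2022).

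Our tree uses edges of both orientations, so the case of rooted trees with all edges directed the same way remains open. The best exponent of $p$ in Theorem 1 is also open.

## Supplementary Material

### Duality

Let $d_i(\boldsymbol\lambda)$ be the outflow minus the inflow of $\boldsymbol\lambda$ at vertex $i$. The dual function is

$$D(\boldsymbol\lambda)=\sum_i\min_x\,[f_i(x)+x\,d_i(\boldsymbol\lambda)].$$

For an admissible forest, (3) gives $f_i'(x_i)+d_i(\boldsymbol\lambda)=0$. Hence $D(\boldsymbol\lambda)=\sum_i f_i(x_i)$ and $\langle\boldsymbol\delta,\boldsymbol\lambda\rangle=0$. A merge maximizes $D$ over the nonnegative vectors supported on $F\cup\{e\}$.

For the loss (2), writing $\boldsymbol\Delta=\mathbf d(\boldsymbol\lambda'-\boldsymbol\lambda)$,

$$D(\boldsymbol\lambda')-D(\boldsymbol\lambda)=\langle\boldsymbol\delta,\boldsymbol\lambda'-\boldsymbol\lambda\rangle-\sum_i\frac{\Delta_i^2}{2w_i}. \tag{5}$$

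### Proof of Lemma 1

The fit and multipliers of $F'$ satisfy the KKT conditions for the constraints $F\cup\{e\}$. The primal solution is unique by strict convexity. The multipliers are unique because $F\cup\{e\}$ is a forest. Step 3 therefore retains exactly $F'$. ∎

### Proof of Lemma 2

The method starts at $\mathbf x=\mathbf y$. To add $e=(u,v)$, it raises $\lambda_e$ while maintaining stationarity and the active equalities. It drops any edge whose multiplier would become negative, and stops when $x_u=x_v$. Meanwhile the block of $u$ decreases in value, the block of $v$ increases, and detached pieces keep their values.

Apply (3) to an edge in the block of $u$, using the side that does not contain $u$. Its multiplier decreases only if the edge points away from $u$. Once such an edge is dropped, its head is fixed and its tail cannot increase, so it remains satisfied. The argument for $v$ is symmetric. The final point thus satisfies the KKT conditions on all of $T$, and only edges of $T\setminus\{e\}$ are dropped. ∎

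### Proof of Theorem 1

Every block value, including those of the optimum, lies in $[\min y_j,\max y_j]$. We may therefore extend the losses quadratically outside this interval, so that the curvature bounds hold everywhere. By conjugacy, with $\boldsymbol\Delta=\mathbf d(\boldsymbol\lambda'-\boldsymbol\lambda)$,

$$-\frac{\|\boldsymbol\Delta\|^2}{2\mu}\le D(\boldsymbol\lambda')-D(\boldsymbol\lambda)-\langle\boldsymbol\delta,\boldsymbol\lambda'-\boldsymbol\lambda\rangle\le-\frac{\|\boldsymbol\Delta\|^2}{2L}. \tag{6}$$

After $t$ merges, let $G_t$ be the optimal value minus $D(\boldsymbol\lambda^t)$, and let $\bar\delta_t$ be the maximum violation. Put $\Theta=\kappa p^3/2$.

*Geometric decrease.* Suppose $\bar\delta_t>0$. Raising the multiplier of the selected edge by $\mu\bar\delta_t/2$ in (6) shows that

$$G_t-G_{t+1}\ge\mu\bar\delta_t^2/4. \tag{7}$$

Choose an optimal $\boldsymbol\lambda^*$ closest to $\boldsymbol\lambda^t$ in the $\ell_1$ norm. A sign-consistent flow decomposition of $\boldsymbol\lambda^*-\boldsymbol\lambda^t$ contains no cycle, since removing one from $\boldsymbol\lambda^*$ would preserve nonnegativity and $D$. It thus consists of simple paths of total amount $\|\boldsymbol\Delta\|_1/2$, which gives

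$$\|\boldsymbol\lambda^*-\boldsymbol\lambda^t\|_1\le p^{3/2}\|\boldsymbol\Delta\|/2.$$

Wherever $\lambda_e^*<\lambda_e^t$, we have $\delta_e^t=0$. Hence (6) yields

$$G_t\le\tfrac12\bar\delta_tp^{3/2}\|\boldsymbol\Delta\|-\frac{\|\boldsymbol\Delta\|^2}{2L}\le\frac{Lp^3\bar\delta_t^2}{8}.$$

Together with (7), this gives $G_{t+1}\le(1-1/\Theta)G_t$.

*Movement of the multipliers.* The point $\mathbf x^{t+1}$ satisfies the edges of the previous forest, so $\langle\boldsymbol\delta^{t+1},\boldsymbol\lambda^t-\boldsymbol\lambda^{t+1}\rangle\le0$. Applying (6) at $\boldsymbol\lambda^{t+1}$ gives

$$\|\mathbf d(\boldsymbol\lambda^{t+1}-\boldsymbol\lambda^t)\|^2\le2LG_t.$$

The difference $\boldsymbol\lambda^{t+1}-\boldsymbol\lambda^t$ is supported on a tree. Each of its entries is therefore, in absolute value, at most half the $\ell_1$ norm of its net outflows, and so at most $\sqrt{pLG_t/2}$. Summing the geometric series, no multiplier changes by more than $\Theta\sqrt{2pLG_t}$ after time $t$.

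*Permanent edges.* Let $M=\lceil\Theta\ln(9\kappa^3p^9)\rceil$, and suppose the algorithm runs from time $s$ to time $t=s+M$. Then $G_t\le G_s/(9\kappa^3p^9)$, and (6) gives

$$G_s/2\le D(\boldsymbol\lambda^t)-D(\boldsymbol\lambda^s)\le\langle\boldsymbol\delta^s,\boldsymbol\lambda^t\rangle.$$

By (7), $\bar\delta_s\le2\sqrt{G_s/\mu}$. Since $\boldsymbol\lambda^t$ has fewer than $p$ nonzero entries, some edge $e$ violated at time $s$ has

$$\lambda_e^t\ge\frac{\sqrt{\mu G_s}}{4p}>\Theta\sqrt{2pLG_t}.$$

This edge is absent from the forest at time $s$ and present from time $t$ on. After $pM$ merges the forest would contain $p$ distinct edges, which is impossible. ∎

### Proof of Theorem 2

**Block values.** Call the vertices $u_k,d_k,c_k$ *major*. If a major vertex has weight $w$, all lighter vertices together weigh at most $9w/R$.

In every block below that contains a major vertex, the heaviest vertex is major, and we call it the *leader*. All targets lie in $[-1,2]$, so the block value is within $27/R<\gamma/10$ of the leader's target. The block is *low* if its leader is some $d_j$, and *high* otherwise. The remaining blocks are singletons and the pairs $\{g_k,a_k\}$ and $\{b_k,h_k\}$.

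Replacing high values by $1$ and low values by $0$ changes each violation by less than $1/(400n)$. We quote these *nominal* violations. Distinct nominal violations above $1/2$ differ by at least $1/(10n)$, so they are ordered as the true ones.

**States of a level.** We name edges by their endpoints, writing $cc$ for $c_k\to c_{k-1}$. Table 2 lists ten states and all their nominal violations above $1/2$. In states 1, 2 and 10, the leader of $c_k$ is some $u_j$ with $j<k$. In states 8 and 9, it is some $d_j$ with $j<k$. States 3–6 will occur only when $k=1$ or $c_{k-1}$ is high.

**Table 2: States of level $k$.**

| State | Edges in $F$ | $c_k$ | Violations above $1/2$ |
|---|---|---|---|
| 1 | $cc,ga,bh$ | high | $ch$: $1-\beta_k$ |
| 2 | $cc,ga,ch$ | high | $hd$: $1$ |
| 3 | $ga,ch,hd$ | low | $bh$: $0.9$; $gc$: $\alpha_k$ |
| 4 | $ga,ch,hd,bh$ | low | $gc$: $\alpha_k$ |
| 5 | $gc,ch,hd,bh$ | low | $ug$: $1$ |
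| 6 | $ug,gc,ch,hd$ | high | $ga$: $0.9$ |
| 7 | $ug,gc,ch,hd,ga$ | high | $cc$: $1$, if $c_{k-1}$ is low |
| 8 | $cc,ug,gc,ch$ | low | $bh$: $0.9$ |
| 9 | $cc,ug,gc,bh$ | low | none |
| 10 | $cc,gc,bh$ | high | $ga$: $0.9$; $ch$: $1-\beta_k$ |

We claim that, in the run below, merging the first listed edge takes a level to the next state, with state 10 followed by state 1. In addition, when a level passes from 5 to 6, all deeper levels pass from 9 to 10. We check the two conditions of Lemma 1.

**Multipliers.** In each of the two pair blocks, the tail has the larger target, so the multiplier is positive. For any other edge, evaluate (3) on the side without the leader. That side is of one of the following kinds:

- the tail $\{g_k\}$ or the head $\{h_k\}$;
- the tail $\{b_k\}$ in a low block, or the head $\{a_k\}$ in a high block;
- a tail side whose heaviest vertex is $c_k$;
- a tail side whose heaviest vertex is $u_k$, in a low block;
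- a head side whose heaviest vertex is $d_k$, in a high block.

In the first two cases the multiplier is plainly positive. In the other three, the heaviest vertex, of weight $w$, contributes at least $0.9\gamma w$. The rest contribute at most $27w/R=0.09\gamma w$ in absolute value. All multipliers are therefore positive.

**Dropped edges.** Each dropped edge is strictly satisfied.

- Edge $bh$ is dropped when $b_k$ returns to $0.9$ and $h_k$ is high.
- Edge $ga$ is dropped when $g_k$ is low and $a_k$ returns to $0.1$.
- Edge $cc$ is dropped when $c_k$ is low and $c_{k-1}$ is high.
- Edge $ch$ is dropped when $c_k$ is low and $h_k$ has value $\beta_k$.
- Edge $gc$ is dropped when $g_k$ has value $\alpha_k$ and $c_k$ is high.
- Edge $hd$ is dropped when $d_k$ returns to $1-\tau_k$ and $h_k$ is within $\gamma/10$ of $1-\tau_j$, with $j<k$.
- Edge $ug$ is dropped when $u_k$ returns to $\tau_k$ and $g_k$ is within $\gamma/10$ of $\tau_j$, with $j<k$.

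The same two checks cover the additional forests that occur at the start.

**The start.** From singleton blocks, the run proceeds as follows.

1. The edges $ch$ have nominal violation $2$, and all are merged. The edges $bh$ are then satisfied.
2. The edges $ga$ have violation $1.9$, and all are merged.
3. The edges $hd$ now have nominal violation $1$. The target of $d_1$ is lowest by at least $\gamma$, so level 1 goes first and enters state 3.
4. For the same reason, the edges $cc$ of levels $2,\dots,n$ are merged in turn, ahead of the remaining edges $hd$. These levels now have the edge set of state 2, but with leader $d_1$.
5. The edges $bh$ have nominal violation $0.9$, and all are merged. Level 1 enters state 4, and every other level drops $ch$.
6. For $k=n,\dots,2$, edge $gc$ is merged and $ga$ is dropped. Edge $ug$ then has nominal violation $1$ and is merged, putting level $k$ in state 9.

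Thus level 1 is in state 4, and all deeper levels are in state 9.

**The counter.** The run continues by alternating two steps.

*Rise.* Suppose level $k$ is in state 4, the deeper levels are in state 9, and the earlier levels are in state 1 or 7. Since $\alpha_k>0.7\ge1-\beta_j$ for every $j$, level $k$ moves to state 5 and then to state 6. The deeper levels enter state 10. The edges $ga$ of levels $k,\dots,n$ are merged next, in any order. This leaves level $k$ in state 7 and all deeper levels in state 1.

*Fall.* Suppose every level is in state 1 or 7, and let $k$ be the deepest level in state 1. Since $1-\beta_k$ increases with $k$, this level moves to state 2 and then to state 3. Levels $k+1,\dots,n$ enter state 8 in turn. The edges $bh$ of levels $k,\dots,n$ are merged next, in any order. The hypotheses of the rise now hold for level $k$.

Read states 1 and 7 as binary digits $1$ and $0$, with level $n$ least significant. After the first rise, the counter equals $2^{n-1}-1$. Each subsequent fall and rise decreases it by one and uses at least six merges. The total is at least $7+6(2^{n-1}-1)\ge2^n$. ∎

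### Proof of Lemma 3

Write $\pi_r=1-\theta_r=0.7+10\eta r$. Define the *score* of a violated edge as $\delta_e$, $\delta_e\sqrt{m_e}$ or $\sqrt{2\,\mathrm{gain}}$, according to the rule.

Pooling is feasible for the tree problem, so the gain is at most $m_e\delta_e^2/2$. Raising only $\lambda_e$ in (5) bounds the gain from below. For the last two rules and $e=(i,j)$, we obtain

$$\delta_e\sqrt{\frac{w_iw_j}{w_i+w_j}}\ \le\ \mathrm{score}(e)\ \le\ \delta_e\sqrt{m_e}. \tag{8}$$

**Step 1: Configurations.** Attach every gate of positive level to one parent by putting the corresponding link in $F$. Each gate of level 0 may be attached or not. Following attachments from a gate leads to a *root*, which is an anchor or an unattached gate of level 0. The *nominal value* of a vertex in a rooted block is the target, $0$ or $1$, of its root.

An unused branch is *live* if its first vertex has nominal value $1$. A *configuration* consists of the chosen links and, optionally, a proper initial part of one live branch.

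By the choice of $H$ and the anchor weights, each rooted block has value within $\eta$ of its nominal value.

Every edge of a chosen link has multiplier at least $1$. To see this, evaluate (3) on the side without the root. That side contains the owning gate, some deeper gates and some connectors. For a gate of level $k\ge1$:

- the gate contributes at least $\omega_k(\sigma_k-\eta)$;
- deeper gates of the same type contribute positively;
- a gate of the other type at level $j$ contributes at least $-\omega_j(\sigma_j+1+\eta)$;
- each connector contributes at least $-2$.

The bound now follows from (4). At level 0, the multiplier is at least $H(1-\eta)-2P\ge1$.

Edges of the partial branch also have positive multipliers, because their head sides consist of connectors in a block of value at least $1-\eta$.

**Step 2: Switching a gate.** Consider a configuration without a partial branch. Suppose the live branch of highest rank $r$ ends at nominal value $0$. We claim that the algorithm merges its edges in order, and that the last merge attaches its gate through this branch.

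Let $\nu_r=\sqrt2$ if $r\ge2$ and one of the last two rules is used, and let $\nu_r=1$ otherwise. Suppose the first missing edge of the branch ends at a connector. By Lemma 1 and Step 1, merging it causes no split. Its score therefore lies in $\nu_r[\pi_r-2\eta,\pi_r+2\eta]$.

The first edge of a live branch of rank $r'<r$ has score at most $\nu_{r'}(\pi_{r'}+2\eta)$, which is smaller. Every other violated edge either leaves a singleton connector, with violation at most $0.3+\eta$, or meets a filler, with violation at most $0.5+\eta$. These scores are below $0.6$. The algorithm thus extends the branch.

Now suppose only the last edge is missing. Its violation is at least $1-2\eta$, while all other violations are at most $0.8$. Send one unit of flow through this edge, along the tree path between the two roots. The multipliers stay nonnegative by Step 1, and (5) shows that the gain is at least $1-2\eta-1/H>0.9$. Under the last two rules the score therefore exceeds $1.3$, while every other score is at most $0.8\sqrt2$. All three rules select this edge.

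Remove the gate's previously used branch, if it had one. The result is a configuration in which that branch runs from nominal value $0$, through singleton connectors with increasing targets, to nominal value $1$. Its edges are strictly satisfied, so Lemma 1 proves the claim. The switch changes the nominal value of $\ell_k$ from $1$ to $0$, or that of $h_k$ from $0$ to $1$.

**Step 3: The counter.** Suppose there is no partial branch, and the two gates of every level have different nominal values. Take the nominal value of $\ell_k$ as the $k$-th binary digit, with level $n$ least significant. A level has live branches exactly when its digit is $1$, and these branches end at nominal value $0$.

Let $k$ be the deepest level with digit $1$. By Step 2, gate $\ell_k$ switches. All gates of level at least $k$ now have nominal value $0$, so the live branch of highest rank belongs to $h_k$. That gate switches next.

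The deeper gates have kept their parents, so their nominal values are complemented. The counter has therefore decreased by one, using at least four merges. It remains to show that the algorithm reaches the counter value $2^n$.

**Step 4: The start.** Call an edge *special* if it lies on a link of level 0 or meets a filler. Consider any admissible forest without special edges.

Let $\mathrm{De}(v)$ and $\mathrm{An}(v)$ be the descendants and ancestors of $v$ along directed paths of $F$, including $v$. No flow leaves the first set and none enters the second. Summing the stationarity conditions gives

$$\sum_{i\in \mathrm{De}(v)}w_i(y_i-x_v)\ \le\ 0\ \le\sum_{i\in \mathrm{An}(v)}w_i(y_i-x_v). \tag{9}$$

No directed path joins $\ell_0$ and $h_0$. Since $H\eta\ge P$, (9) implies $|x_{\ell_0}-1|\le\eta$ and $|x_{h_0}|\le\eta$.

By (8), the first edge $e_0$ of $\ell_0\leadsto a_0$ has score in $[\pi_1-2\eta,\pi_1+2\eta]$. Every other special edge has score at most $\pi_0+\eta$. For filler edges, this uses the fact that all values lie in $[-0.1,1.1]$.

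The algorithm is finite, so it eventually selects a special edge, and the first one is $e_0$. Consider the forest $F$ at that moment. The endpoints of nonspecial edges have weight at least $2$. By (8), all these edges have violation at most $\Gamma=\pi_1+2\eta$. Note that

$$\theta_r+\Gamma\le1-8\eta\qquad(r\ge2). \tag{10}$$

Also, by (9), a connector of rank $r$ whose ancestors are all connectors has value at most $\theta_r$.

Let $B_1$ and $B_0$ be the blocks of $\ell_0$ and $h_0$. We prove by induction that $\ell_k\in B_0$ and $h_k\in B_1$ for $k\ge1$. By the induction hypothesis, all earlier gates lie in $B_0\cup B_1$, and level $k$ has one parent in each block.

*The gate $\ell_k$.* Suppose $\ell_k\notin B_0$, and take the first missing edge on its link to the parent in $B_0$. Its head is that parent or a connector with no incoming edge in $F$. By (10), $x_{\ell_k}\le1-8\eta$, so $\ell_k\notin B_1$.

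The block of $\ell_k$ therefore contains no earlier gate. Its descendants, apart from itself, are connectors and gates $h_j$ with $j>k$. By (4), the left sum in (9) is positive, a contradiction.

*The gate $h_k$.* Suppose $h_k\notin B_1$, and take the first missing edge on its link from the parent in $B_1$. If its head were a connector, that connector would have only connectors as ancestors, or would lie in $B_0$. The violation would then be at least $1-\eta-\theta_r>\Gamma$. So the head is $h_k$, and $x_{h_k}\ge1-\eta-\Gamma>\eta$. Hence $h_k\notin B_0$.

The ancestors of $h_k$, apart from itself, are therefore connectors and gates $\ell_j$ with $j>k$. By (4), the right sum in (9) is negative, a contradiction.

Since $B_0$ and $B_1$ are connected, every gate of positive level is attached to its parent in the same block. Each remaining branch of positive level runs from $B_0$ to $B_1$.

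None of the edges of such a branch lies in $F$. Indeed, a maximal run of its edges in $F$ cannot cover the whole branch, so one of the following would hold.

- The run starts in $B_0$ and ends at a connector. Then (9) puts that connector's target at most $\eta$.
- The run starts at a connector and ends in $B_1$. Then (9) puts that connector's target at least $1-\eta$.
- The run joins two interior connectors. Then (9) makes the first target at least the last.

Each case contradicts the choice of targets. So $F$ is the configuration with digits $1,0,\dots,0$. By Step 3, at least $4\cdot2^n$ merges follow. ∎

### Proof of Theorem 3

*(a)* Orient the grid edges rightward and upward, and let $n=\lfloor(N-5)/4\rfloor$. For $1\le k\le n$, place

$$s_k=(-k-1,-k),\quad t_k=(k+1,k),\quad \ell_k=(-k-1,-k-1),\quad h_k=(k+1,k+1).$$

Place $\ell_0=(-2,0)$, $a_0=(-1,0)$, $a_1=(1,0)$ and $h_0=(2,0)$. The stems and the two branches of level 0 are unit segments.

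The boundary of the rectangle $[-k-1,k+1]\times[-k,k]$ consists of two monotone paths from $s_k$ to $t_k$. One passes through $\ell_{k-1}$ and the other through $h_{k-1}$. They provide the four branches of level $k$. The boundaries of different rectangles are disjoint.

Double all coordinates. The drawing fits in a grid of side $4n+5\le N$, and every branch has an interior vertex. Any grid edge joining two vertices of the drawing belongs to the drawing. Make all remaining vertices fillers.

Set $\sigma_k=0.1$ and $\omega_k=50(2q+1)16^{n-k}$. Since $\eta\le1/400$,

$$\omega_k(\sigma_k-\eta)-\sum_{j>k}\omega_j(\sigma_j+1+\eta)\ge\omega_k\left(0.0975-\frac{1.1025}{15}\right)\ge2q+1.$$

Thus (4) holds, and Lemma 3 gives at least $2^{n+2}\ge2^{N/4}$ merges.

*(b)* Use no fillers, stems of one edge and branches of two edges. The drawing above shows that this graph is planar. It has maximum degree three, $q=6n+2$ and $p=8n+6$.

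Set $\omega_k=2$ and $\sigma_k=10n\,2^{n-k}$. Then

$$\omega_k(\sigma_k-\eta)-\sum_{j>k}\omega_j(\sigma_j+1+\eta)\ge20n-2n(1+\eta)\ge12n+5=2q+1,$$

so (4) holds. Here $P$ has order $n2^n$, so $\kappa=2H/\eta$ is at least $2^n$ and has order $n^32^n$. Lemma 3 completes the proof. ∎
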